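\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The second term in the size of constant-weight codes of distance four, up to a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,4,w)$ be the largest size of a binary code of length $n$, constant weight $w$ and minimum distance at least four, and write $A(n,4,w)=\binom nw/(n-\Delta)$. The Graham--Sloane and Johnson bounds say that $0\le\Delta\le w-1$. We prove that $\Delta\ge w/(1600\ln(n/w))$ whenever $300\sqrt n\ln n\le w\le n/2$, and that $\Delta\ge w/(12\ln n)$ for all $2\le w\le n/2$ when $n=12\cdot2^j$. In these ranges the second term of the Johnson bound therefore has the right order up to a logarithmic factor, and the Graham--Sloane bound is exceeded by a constant factor at every fixed relative weight. The codes come from a recursive splitting of the coordinates. Along the way we color the Johnson graph $J(n,w)$ with $n-1$ colors for $n=12\cdot2^j$ and all $2\le w\le n-2$. We also show that splitting the coordinates does not change the value of Schrijver's semidefinite program.
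\end{abstract}

\section{Introduction}

Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$, and let $A(n,d,w)$ be the same quantity for codes of constant weight $w$. The second quantity enters the linear and semidefinite programs for the first through constraints on the distance distribution. Schrijver bounded $A(n,d,w)$ by splitting the coordinates into two parts \cite{Sch05}. Tseng, Lai and Yu applied the same split Terwilliger algebra to unrestricted codes, obtained $A(18,4)\le6551$, and proposed constant-weight codes as a further application \cite{TLY}. More recent upper bounds for unrestricted codes are in \cite{TY}.

This paper concerns $d=4$. By complementation we may take $w\le n/2$. The bounds of Graham and Sloane \cite{GS80} and Johnson \cite{Joh62} read
\begin{equation}\label{eq:classical}
\frac1n\binom nw\le A(n,4,w)\le\frac1{n-w+1}\binom nw .
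\end{equation}
Accordingly, we define $\Delta(n,w)$ by
\begin{equation*}
A(n,4,w)=\frac{1}{n-\Delta(n,w)}\binom nw,\qquad\text{so that}\qquad 0\le\Delta(n,w)\le w-1 .
\end{equation*}
For fixed $w$, Keevash's theorem gives $\Delta=w-1$ for all large $n$ that satisfy the divisibility conditions for a Steiner system \cite{Kee14}. Partitioning constructions give good codes for special parameters and small lengths \cite{PE89,BSSS90,EB96,BE11}. When $w$ grows like a power of $n$, we know of no published lower bound on $\Delta$ that tends to infinity.

We show that $\Delta$ is within a logarithmic factor of its upper bound.

\begin{theorem}\label{thm:main}
If $300\sqrt n\ln n\le w\le n/2$, then
\begin{equation*}
\Delta(n,w)\ge\frac{w}{1600\ln(n/w)} .
\end{equation*}
\end{theorem}

For a sequence of lengths the lower restriction on $w$ can be removed.

\begin{theorem}\label{thm:special}
If $n=12\cdot2^j$ with $j\ge0$ and $2\le w\le n/2$, then $\Delta(n,w)\ge w/(12\ln n)$.
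\end{theorem}

Thus $\Delta(n,w)=n^{\gamma+o(1)}$ when $w=n^{\gamma+o(1)}\le n/2$ with $1/2<\gamma\le1$, and the same holds for $0<\gamma\le1$ along $n=12\cdot2^j$. When $w/n$ tends to any constant in $(0,1)$, the lower bound in \eqref{eq:classical} is exceeded by a constant factor. Corollary~\ref{cor:half} gives an explicit factor near $w=n/2$, with consequences for the Z-channel and for the number of matroids. We do not remove the logarithm, and we have not optimized the constants.

The proof has two parts. First we color every level of a cube of dimension $b=12\cdot2^j$ with $b-1$ colors, leaving only two words uncolored. If a long word is split into blocks of length $b$, each block then saves one color. This is enough for Theorem~\ref{thm:special}. For fixed $b$, however, almost every long word contains an uncolored block. The second part is a rule for combining blocks that tolerates an isolated uncolored block. It essentially squares the probability of failure at a small cost in colors, and can be iterated without end.

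The two-palette step in the first part belongs to the partitioning method of \cite{PE89,BSSS90}. Colorings of Johnson graphs with fewer than $n$ colors were studied in \cite{EB96,BE11}, and we claim no priority for the small case in Lemma~\ref{lem:twelve}. Combining block colorings by a sum is a form of generalized concatenation, as in \cite{KP88}. The idea of treating rare defects at successive scales is familiar from \cite{Gac86}. The main additions here are Lemmas~\ref{lem:corner} and~\ref{lem:absorb}.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:one} and~\ref{sec:absorb} contain the two parts of the construction, and Section~\ref{sec:bounds} proves the theorems. Section~\ref{sec:sdp} returns to the split semidefinite programs of \cite{TLY} and answers a question raised there. Section~\ref{sec:concl} concludes.

\section{Johnson graphs and partial colorings}\label{sec:prelim}

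We write $|x|$ for the weight of a binary word $x$. Two words are \emph{adjacent} if they have the same weight and Hamming distance two. The words of length $n$ and weight $w$ form the Johnson graph $J(n,w)$, whose independence number is $A(n,4,w)$. Let $\chi(n,w)$ be its chromatic number. Complementation gives $\chi(n,w)=\chi(n,n-w)$. For $N\ge n$, the Graham--Sloane map
\begin{equation}\label{eq:GS}
x\longmapsto\sum_{i=1}^n ix_i \bmod N
\end{equation}
takes different values on adjacent words, so $\chi(n,w)\le n$. If two graphs are properly colored by $\Z_q$, then the sum of the colors properly colors their Cartesian product.

We use one result from design theory.

\begin{theorem}[Lu \cite{Lu83}, Teirlinck \cite{Tei91}]\label{thm:LT}
If $v\equiv1,3\pmod6$ and $v>7$, the triples of a $v$-set can be partitioned into $v-2$ Steiner triple systems.
\end{theorem}

Deleting a point gives $\chi(b,3)\le b-1$ whenever $6\mid b$ and $b\ge12$. We also use a consequence of Hall's theorem.
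\begin{itemize}
\item[(M)] If $s\ge4$ and each vertex of $K_{s,s}$ lies on at most two forbidden edges, then some perfect matching has no forbidden edge.
\end{itemize}

For $0<\rho\le1/2$, let $P_\rho$ be the measure under which the coordinates are independent and equal $1$ with probability $\rho$.

\begin{definition}
A \emph{$(b,q,\theta)$-coloring} consists of a set $D\subset\{0,1\}^b$ with $P_\rho(D)\le\theta$ and a map $\varphi$ from $\{0,1\}^b\setminus D$ to a set of $q$ colors that takes different values on adjacent words. The words of $D$ are \emph{uncolored}. We identify the colors with $\Z_q$ when convenient.
\end{definition}

\begin{lemma}\label{lem:product}
A $(b,q,\theta)$-coloring yields a $(kb,Nq,k\theta)$-coloring for all $N\ge k\ge1$. If $N>k$, words at Hamming distance one also receive different colors.
\end{lemma}

\begin{proof}
Split a word into blocks $x_1,\dots,x_k$ of length $b$. If no block is uncolored, assign the color
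\begin{equation*}
\Big(\sum_i i|x_i|,\ \sum_i\varphi(x_i)\Big)\in\Z_N\times\Z_q .
\end{equation*}
Moving a $1$ inside a block changes the second component. Moving it from block $i$ to block $i'$ changes the first by $i'-i\ne0$. Flipping one bit of block $i$ changes the first by $\pm i$, which is nonzero if $N>k$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $\rho=w/n$. If an $(n,q,\theta)$-coloring exists, then $A(n,4,w)\ge(1-(n+1)\theta)\binom nw/q$.
\end{lemma}

\begin{proof}
Under $P_\rho$ the weight $w$ is the most likely one, so it has probability at least $1/(n+1)$. Hence at most a fraction $(n+1)\theta$ of the words of weight $w$ is uncolored. Take the largest color class among the others.
\end{proof}

\section{Saving one color}\label{sec:one}

The graphs $J(n,1)$ and $J(n,n-1)$ are complete. For suitable $n$, they are the only levels that need $n$ colors.

\begin{theorem}\label{thm:color}
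If $n=12\cdot2^j$ with $j\ge0$, then $\chi(n,w)\le n-1$ for all $w\notin\{1,n-1\}$.
\end{theorem}

The proof is by doubling. Split a word of $J(2b,w)$ into halves, and let the \emph{fiber} $F_u$ consist of the words whose first half has weight $u$. It induces the Cartesian product of $J(b,u)$ and $J(b,w-u)$. Every edge lies inside a fiber or joins consecutive fibers. Call a fiber \emph{heavy} if one of its two factors needs $b$ colors.

\begin{lemma}\label{lem:palette}
If no two consecutive fibers are heavy, then $\chi(2b,w)\le2b-1$.
\end{lemma}

\begin{proof}
Take disjoint palettes $B,B'$ of size $b-1$ and one more color $\omega$. Use $B$ on the even fibers and $B'$ on the odd ones, and add $\omega$ on the heavy fibers.
\end{proof}

\subsection{Length twelve}

\begin{lemma}\label{lem:twelve}
Theorem~\ref{thm:color} holds for $n=12$.
\end{lemma}

\begin{proof}
A one-factorization of $K_6$ shows that $\chi(6,u)\le5$ for even $u$. So Lemma~\ref{lem:palette} settles all even $w$. Theorem~\ref{thm:LT} settles $w=3,9$. By complementation only $w=5$ remains.

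Take the points to be $\Z_{11}\cup\{\infty\}$. The group $Q=\{1,3,4,5,9\}$ acts by multiplication and fixes $\infty$. Let $C$ be the union of the $Q$-orbits of the sixteen blocks in Table~\ref{tab:blocks}. The last two blocks are fixed and the others have orbits of size five, so $|C|=72$.

The table labels $Q$-orbits of sets as follows. The letters I and Z record that the set contains $\infty$ and $0$, respectively. The base-two logarithms of its other elements form a subset of $\Z_{10}$, on which $Q$ acts by even shifts. We list the lexicographically least rotation of the cyclic sequence of gaps of this subset, with a prime if that rotation can start only at an odd logarithm. For reference, $2^0,\dots,2^9$ are $1,2,4,8,5,10,9,7,3,6$.

The group $Q$ acts freely on $4$-sets, and the labels in the second column are distinct. Hence no $4$-set lies in two blocks of $C$, and $C$ is independent in $J(12,5)$.

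Every block has a unique translate whose finite elements sum to zero, and passing to it commutes with $Q$. The labels of these translates, in the third column, are also distinct. So no two blocks of $C$ are translates of each other. The eleven translates of $C$ are therefore disjoint, and they cover all $11\cdot72=\binom{12}5$ vertices.
\end{proof}

\begin{table}[ht]
\centering
\caption{Base blocks for an $11$-coloring of $J(12,5)$}\label{tab:blocks}
\begin{tabular}{lll}
\toprule
Block & Orbits of its $4$-subsets & Orbit of its zero-sum translate\\
\midrule
$2,4,5,6,8$ & 1117$'$, 1153, 1522$'$, 1252$'$, 1162$'$ & Z2323\\
$0,1,8,9,10$ & 1432$'$, Z172$'$, Z145$'$, Z334, Z253$'$ & Z1414\\
$1,5,6,8,9$ & 1234$'$, 1423$'$, 1333$'$, 1315$'$, 1243$'$ & Z1342\\
$0,1,3,4,8$ & 1522, Z154, Z235, Z226, Z172 & Z1342$'$\\
$0,4,6,7,8$ & 1423, Z244$'$, Z235$'$, Z163, Z145 & 11143\\
$2,5,6,7,9$ & 1252, 1225, 2233$'$, 2323, 1432 & 11143$'$\\
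$0,5,7,8,10$ & 1126$'$, Z127, Z226$'$, Z136$'$, Z118$'$ & 11215\\
$3,4,6,7,9$ & 1117, 1135$'$, 1342, 1234, 1144 & 11215$'$\\
$\infty,4,6,8,10$ & 1243, I244$'$, I334$'$, I163, I127 & I2323\\
$\infty,4,5,7,8$ & 1135, I136$'$, I235, I145, I118 & I1414\\
$\infty,1,4,5,6$ & 1225$'$, I253, I145$'$, I127$'$, I226 & IZ127\\
$\infty,0,1,2,5$ & Z136, I136, IZ19, IZ37$'$, IZ46 & IZ127$'$\\
$\infty,0,3,7,8$ & Z154$'$, I154$'$, IZ19$'$, IZ46$'$, IZ55 & I1342\\
$\infty,1,2,6,9$ & 1153$'$, I253$'$, I163$'$, I118$'$, I154 & I1342$'$\\
$1,3,4,5,9$ & 2224 & 22222\\
$2,6,7,8,10$ & 2224$'$ & 22222$'$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The doubling step}

At weight $b-1$ the first two fibers are both heavy, and so are the last two. We repair the coloring at both ends.

\begin{lemma}\label{lem:corner}
Let $b\ge12$ be even, and suppose that $\chi(b,u)\le b-1$ for all $u\notin\{1,b-1\}$. Then $\chi(2b,b-1)\le2b-1$.
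\end{lemma}

\begin{proof}
Put $q=b-1$, and take $B,B',\omega$ as in Lemma~\ref{lem:palette}. Index each half of the coordinates by $V=B\cup\{*\}$. Describe a word by a pair $(S,T)$, where $S$ is the set of ones in the first half and $T$ is the set of \emph{zeros} in the second. Then $F_u$ consists of the pairs with $|S|=u$ and $|T|=u+1$. A vertex $(S,T)\in F_u$ is adjacent to $(S',T')\in F_{u+1}$ exactly when $S\subset S'$ and $T\subset T'$.

It suffices to color $F_0\cup\dots\cup F_3$ so that $F_3$ uses only $B'\cup\{\omega\}$. Indeed, the automorphism $(S,T)\mapsto(V\setminus T,V\setminus S)$ exchanges $F_u$ and $F_{b-1-u}$. We use it to color the last four fibers with $B$ and $B'$ interchanged. The fibers $F_4,\dots,F_{b-5}$ are not heavy, and take $B$ and $B'$ alternately.

\emph{Auxiliary colorings.} Let $\varphi_3$ be a proper $q$-coloring of the triples of $V$. For distinct $l,l'\in B$ put $l\cdot l'=\varphi_3(\{*,l,l'\})$. This is a proper edge coloring of $K_q$ with $q$ colors. Since $q$ is odd, each color misses exactly one point, and each point misses exactly one color. Name the colors by the elements of $B$ so that $l$ misses the color $l$. Then
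\begin{equation*}
\varphi_2(\{l,l'\})=l\cdot l',\qquad\varphi_2(\{*,l\})=l
\end{equation*}
is a proper coloring of the pairs of $V$, and $l\cdot l'\notin\{l,l'\}$.

Fix distinct $o,o'\in B$. The map $l\mapsto o\cdot l$ permutes $B\setminus\{o\}$. By (M), there is a permutation $\pi$ of $B$ without fixed points such that $\pi(o\cdot l)\ne l$ for all $l\ne o$. Put $p(l)=\pi(o\cdot l)$. Then $p$ is injective, $p(l)\notin\{l,o\cdot l\}$, and $p(l_1)=o$ for exactly one $l_1$. Two disjoint perfect matchings of $K_{q,q}$ extend to a one-factorization. So there is a Latin square $\Lambda$ on $B$ with
\begin{equation*}
\Lambda(y,y)=o,\qquad\Lambda(\pi(y),y)=o'\qquad(y\in B).
\end{equation*}

\emph{The fiber $F_0$.} Give $(\emptyset,\{*\})$ the color $\omega$, and give $(\emptyset,\{l\})$ the color $l$.

\emph{The fiber $F_1$.} Let $\iota(T)=\varphi_2(T)$, except that $\iota(\{*,o\})=*$. This is a proper coloring of the pairs by $V$. Identify $V$ with $\Z_b$ and $B'$ with $\Z_b\setminus\{0\}$, and give $(\{i\},T)$ the color $i-\iota(T)$ when $i\ne\iota(T)$. The remaining vertices $e_T=(\{\iota(T)\},T)$ are pairwise nonadjacent. For $l,l'\in B$, color them by
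\begin{equation*}
e_{\{l,l'\}}\mapsto\omega,\qquad e_{\{*,l\}}\mapsto o\quad(l\ne o),\qquad e_{\{*,o\}}\mapsto o'.
\end{equation*}
The coloring of $F_0\cup F_1$ is proper.

\emph{The fiber $F_2$.} Start with the colors $\Lambda(\varphi_2(S),\varphi_3(T))\in B$. The only conflicts are with the vertices $e_{\{*,l\}}$. For $l\ne o$, the neighbors of $e_{\{*,l\}}$ that have color $o$ are
\begin{equation*}
f_{ll'}=(\{l,l'\},\{*,l,l'\}),\qquad l'\in B\setminus\{l\}.
\end{equation*}
The neighbors of $e_{\{*,o\}}$ that have color $o'$ are
\begin{equation*}
g_l=(\{*,p(l)\},\{*,o,l\}),\qquad l\in B\setminus\{o\}.
\end{equation*}
Recolor all $f_{ll'}$, and all $g_l$ with $l\ne l_1$, by $\omega$.

These vertices have distinct first components, so two of them can be adjacent only if their second components agree. The only such pairs are $f_{ol},g_l$, whose first components are disjoint because $p(l)\notin\{o,l\}$. Moreover, $e_{\{l,l'\}}$ is not adjacent to $f_{ll'}$ because $l\cdot l'\notin\{l,l'\}$, and $e_{\{o,l\}}$ is not adjacent to $g_l$ because $p(l)\ne o\cdot l$. No other $\omega$-colored vertices of $F_1$ and $F_2$ have nested second components. So $\omega$ causes no conflict.

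The remaining vertex $g_{l_1}=(\{*,o\},\{*,o,l_1\})$ has six neighbors in $F_1$. Give it a color $\alpha\in B'$ that none of them has.

\emph{The fiber $F_3$.} The neighbors of $g_{l_1}$ in $F_3$ are
\begin{equation*}
h_{i,l}=(\{*,o,i\},\{*,o,l_1,l\}),\qquad i\in B\setminus\{o\},\quad l\in B\setminus\{o,l_1\}.
\end{equation*}
Such a vertex can be adjacent to an $\omega$-colored vertex of $F_2$ only if $i\in\{l_1,l,p(l)\}$. Let $\psi_3,\psi_4$ be proper $\Z_q$-colorings of the triples and quadruples of $V$. Choose a permutation $\kappa$ of $\Z_q$ such that
\begin{equation}\label{eq:kappa}
\kappa\big(\psi_4(\{*,o,l_1,l\})\big)\ne\psi_3(\{*,o,i\})\qquad\text{for }i\in\{l_1,l,p(l)\}.
\end{equation}
This is possible. The arguments of $\kappa$ in \eqref{eq:kappa} are $q-2$ distinct elements. Send one of the other two elements to $\psi_3(\{*,o,l_1\})$, and apply (M) to the rest.

Now identify $B'$ with $\Z_q$ afresh, so that $\alpha=0$, and color $F_3$ by $\psi_3(S)-\kappa(\psi_4(T))$. Recolor by $\omega$ those $h_{i,l}$ that have color $\alpha$. They are pairwise nonadjacent, since they had the same color. By \eqref{eq:kappa} they have no $\omega$-colored neighbor in $F_2$. The coloring of $F_0\cup\dots\cup F_3$ is now proper.
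\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
We use induction, starting from Lemma~\ref{lem:twelve}. Suppose that the theorem holds for length $b$. If $F_u$ and $F_{u+1}$ are both heavy in $J(2b,w)$, then either $u,\,w-u-1\in\{1,b-1\}$ or $u+1,\,w-u\in\{1,b-1\}$. Hence
\begin{equation*}
w\in\{1,\ 3,\ b-1,\ b+1,\ 2b-3,\ 2b-1\}.
\end{equation*}
Lemma~\ref{lem:palette} covers every other weight. Up to complementation, Theorem~\ref{thm:LT} covers $w=3,2b-3$, and Lemma~\ref{lem:corner} covers $w=b\pm1$.
\end{proof}

Leaving one word of weight $1$ and one of weight $b-1$ uncolored gives the following.

\begin{corollary}\label{cor:start}
For $b=12\cdot2^j$ and $0<\rho\le1/2$, there is a $(b,\,b-1,\,2\rho(1-\rho)^{b-1})$-coloring.
\end{corollary}

\section{Absorbing the uncolored words}\label{sec:absorb}

In Lemma~\ref{lem:product}, one uncolored block spoils the whole word. The next lemma fails only when two blocks are at or next to uncolored words. Each block gets an address, as before, but a few addresses are held in reserve for the steps that enter or leave the uncolored set.

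\begin{lemma}\label{lem:absorb}
Suppose that a $(b,q,\theta)$-coloring exists with $b\le2q$. Let $v\ge4$ be a power of two and let $k=v^3-3v+2$. Then there is a
\begin{equation*}
(kb,\ v^3q,\ v^6b\,\theta^2/\rho)\text{-coloring}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $D$ be the uncolored set. Using \eqref{eq:GS} with $N=2q$, divide $D$ into two classes, each properly colored by $\Z_q$. We obtain maps $c:\{0,1\}^b\to\{0,1,2\}$ and $\varphi:\{0,1\}^b\to\Z_q$ with the following properties: $c(x)=0$ exactly when $x\notin D$, and adjacent words in the same class have different values of $\varphi$.

Let $W$ be a binary vector space with $v$ elements. An \emph{address} is a vector $a=(a_1,a_2,a_3)\in W^3$ with at least two nonzero components. There are $k$ addresses. Put
\begin{equation*}
s_0(a)=0,\qquad s_1(a)=(0,a_2,a_3),\qquad s_2(a)=(a_1,0,a_3).
\end{equation*}
For $c\ne c'$, the sum $s_c(a)+s_{c'}(a)$ is $a$ with one component replaced by zero. Consequently,
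\begin{itemize}
\item[(i)] $s_c(a)+s_{c'}(a)\ne0$;
\item[(ii)] $a+s_c(a)+s_{c'}(a)$ has at most one nonzero component, so it is not an address.
\end{itemize}
Split a word $X$ of length $kb$ into blocks $x_a$ indexed by the addresses, and define
\begin{equation*}
\Phi(X)=\Big(\sum_a\big(|x_a|\,a+s_{c(x_a)}(a)\big),\ \sum_a\varphi(x_a)\Big)\in W^3\times\Z_q .
\end{equation*}

Let $X,X'$ be adjacent. Suppose first that they differ in a single block. If that block keeps its class, the second component of $\Phi$ changes. Otherwise the first component changes, by (i).

Suppose next that they differ in two blocks $a\ne a'$, by one bit in each. The contribution of block $a$ to the first component changes by $a$ if the block keeps its class. By (ii), it changes by a vector that is not an address if the block changes class. The same holds for $a'$. The two changes can therefore cancel only if both blocks change class.

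Let $D^+$ be the set of words within Hamming distance one of $D$. Let $D'$ consist of the words having one block in $D$ and another block in $D^+$. A block that changes class lies in $D$ before or after the change, and it lies in $D^+$ at both times. So if $\Phi(X)=\Phi(X')$, then $X$ or $X'$ belongs to $D'$. Thus $\Phi$ is a proper coloring outside $D'$.

Flipping a bit multiplies the probability of a word by at most $(1-\rho)/\rho$. Hence
\begin{equation*}
P_\rho(D^+)\le\theta\big(1+b(1-\rho)/\rho\big)\le b\theta/\rho .
\end{equation*}
The blocks are independent, so $P_\rho(D')\le k^2b\theta^2/\rho\le v^6b\theta^2/\rho$.
\end{proof}

\begin{proposition}\label{pro:iterate}
Let $0<\rho\le1/2$ and $b=12\cdot2^j$, and let $v\ge4$ be a power of two. Put
\begin{equation*}
\eta=2^{10}v^9b(1-\rho)^{b-1},\qquad r=\frac{1-1/b}{1-4/v^2}.
\end{equation*}
Let $0<\varepsilon\le1$ and $n\ge b/\varepsilon$. Then there is an $(n,q,\theta)$-coloring with
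\begin{equation*}
q\le(1+2\varepsilon)rn,\qquad(n+1)\theta\le\frac{\eta^{2^t}}{128\,\varepsilon^2v^3},
\end{equation*}
in which words at distance one have different colors. Here $t\ge0$ is an integer that depends only on $b,v,\varepsilon n$ and tends to infinity with $\varepsilon n$.
\end{proposition}

\begin{proof}
Start from the coloring of Corollary~\ref{cor:start}, with parameters $(b_0,q_0,\theta_0)$. Apply Lemma~\ref{lem:absorb} with $v_t=2^tv$ to pass from $(b_t,q_t,\theta_t)$ to $(b_{t+1},q_{t+1},\theta_{t+1})$. The ratio $q_t/b_t$ increases, so the hypothesis $b_t\le2q_t$ persists. Each step multiplies this ratio by at most $(1-3/v_t^2)^{-1}$. Since $\sum_t3/v_t^2=4/v^2$, we have $q_t/b_t\le r$ for all $t$.

Put $\eta_t=2^9v_t^9b_t\theta_t/\rho$, so that $\eta_0=\eta$. From $b_{t+1}\le v_t^3b_t$ we get
\begin{equation*}
\eta_{t+1}\le2^9(2v_t)^9\cdot v_t^3b_t\cdot v_t^6b_t\theta_t^2/\rho^2=\eta_t^2 .
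\end{equation*}
Hence $\eta_t\le\eta^{2^t}$.

Choose the largest $t$ with $b_t\le\varepsilon n$, and let $k=\lceil n/b_t\rceil$. Lemma~\ref{lem:product} with $N=k+1$ gives a coloring of length $kb_t$ with
\begin{equation*}
(k+1)q_t\le(n+2b_t)r\le(1+2\varepsilon)rn
\end{equation*}
colors. By averaging, we can fix the last $kb_t-n$ coordinates so that the uncolored set still has probability at most $\theta=k\theta_t$.

The choice of $t$ gives $n<v_t^3b_t/\varepsilon$. Therefore $k\le2v_t^3/\varepsilon$ and $n+1\le2v_t^3b_t/\varepsilon$, and
\begin{equation*}
(n+1)\theta\le\frac{4v_t^6b_t\theta_t}{\varepsilon^2}\le\frac{\eta_t}{128\,\varepsilon^2v^3}.\qedhere
\end{equation*}
\end{proof}

\section{Bounds for constant-weight codes}\label{sec:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=w/n$. Let $b$ be the least number of the form $12\cdot2^j$ with $\rho b\ge100\ln(1/\rho)$. Since $100\rho^{-1}\ln(1/\rho)>12$, we have
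\begin{equation}\label{eq:b}
b<200\,\rho^{-1}\ln(1/\rho).
\end{equation}
Let $v$ be the least power of two with $v^2\ge8b$, so that $v^2<32b$. Let $\varepsilon=1/(8b)$.

We check the hypothesis of Proposition~\ref{pro:iterate}. As $w\ge\sqrt n$, inequality \eqref{eq:b} gives $b<100(n/w)\ln n\le\sqrt n/3$. Thus $n\ge8b^2=b/\varepsilon$.

To bound $\eta$, write $z=\rho b$. Then $z\ge69$ and $\ln b\le\ln z+z/100$. Using $(1-\rho)^{b-1}\le2e^{-z}$, we find
\begin{equation*}
\ln(\eta b^2)\le\ln\big(2^{33.5}b^{7.5}e^{-z}\big)\le23.3+7.5\ln z-0.925z<0 .
\end{equation*}
So $\eta\le b^{-2}$. Also $r\le(1-1/b)/(1-1/(2b))\le1-1/(2b)$. The proposition now gives an $(n,q,\theta)$-coloring with
\begin{equation*}
q\le\Big(1-\frac1{4b}\Big)n,\qquad(n+1)\theta\le\frac{1}{2v^3}\le\frac1{8b}.
\end{equation*}
By Lemma~\ref{lem:slice},
\begin{equation*}
A(n,4,w)\ge\frac{1-1/(8b)}{n(1-1/(4b))}\binom nw\ge\frac{1}{n-n/(8b)}\binom nw .
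\end{equation*}
Finally, \eqref{eq:b} gives $n/(8b)\ge w/(1600\ln(n/w))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
Theorem~\ref{thm:color} gives $\Delta\ge1$, which suffices if $w<3\ln n$. Otherwise let $k$ be the largest power of two not exceeding $w/(3\ln n)$. Then $b=n/k\ge6\ln n>12$, so $b$ has the form $12\cdot2^i$.

With $\rho=w/n$ we have $\rho b\ge3\ln n$, and hence $2\rho(1-\rho)^{b-1}\le2n^{-3}$. Corollary~\ref{cor:start} and Lemma~\ref{lem:product} with $N=k$ give an $(n,\,n-k,\,2kn^{-3})$-coloring. Since $2k(n+1)n^{-3}\le k/(2n)$, Lemma~\ref{lem:slice} yields
\begin{equation*}
A(n,4,w)\ge\frac{1-k/(2n)}{n-k}\binom nw\ge\frac1{n-k/2}\binom nw .
\end{equation*}
It remains to note that $k/2\ge w/(12\ln n)$.
\end{proof}

Two classical bounds rest on the map \eqref{eq:GS}. Varshamov's codes for a single asymmetric error have at least $2^n/(n+1)$ words \cite{Var73}. Knuth's argument, applied to the Graham--Sloane codes, shows that the number $m_n$ of matroids on $n$ labeled elements satisfies $\log_2m_n\ge\frac1n\binom n{\lfloor n/2\rfloor}$; see \cite{Knu74,BPP15}. The construction improves both.

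\begin{corollary}\label{cor:half}
For all sufficiently large $n$, the following hold.
\begin{itemize}
\item[(a)] $A(n,4,w)\ge\frac{1.01}{n}\binom nw$ for $0.49n\le w\le0.51n$.
\item[(b)] Some binary code of length $n$ and size at least $1.01\cdot2^n/n$ corrects one asymmetric error.
\item[(c)] $\log_2m_n\ge\frac{1.01}{n}\binom n{\lfloor n/2\rfloor}$.
\end{itemize}
\end{corollary}

\begin{proof}
In Proposition~\ref{pro:iterate} take $b=96$, $v=128$ and $\varepsilon=10^{-4}$. For $0.49\le\rho\le1/2$ we have $\eta<2^{-12}$, and $(1+2\varepsilon)r<0.99003<1/1.01$. Thus $(n+1)\theta\to0$ uniformly in $\rho$. Lemma~\ref{lem:slice} and complementation give (a).

For (b), take $\rho=1/2$ and the largest color class in the whole cube. No two of its words are adjacent or at distance one. This is exactly the condition for correcting one error $1\to0$.

For (c), every independent set of $J(n,\lfloor n/2\rfloor)$ is the set of nonbases of a matroid \cite[Lemma~8]{BPP15}. Apply this to all subsets of the code in (a).
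\end{proof}

\section{Split semidefinite programs}\label{sec:sdp}

The constructions above gain from splitting the coordinates. We now show that the split semidefinite programs do not. The argument is the standard averaging principle for invariant programs \cite{GP04}.

Fix a partition of the coordinates into $m$ parts, and let $\Gamma\le S_n$ be the group preserving each part. Before block diagonalization, the $m$-split program of \cite{TLY} maximizes $\sum_Xy(X,0)$ over $\Gamma$-invariant functions $y$ on $\mathbb F_2^n\times\mathbb F_2^n$. Its linear constraints are
\begin{gather*}
y(0,0)=1,\qquad0\le y(X,Y)\le y(X,0),\qquad y(X,0)+y(Y,0)\le1+y(X,Y),\\
y(X,Y)=y(Y,X)=y(X,X+Y),\\
y(X,Y)=0\quad\text{if }\{|X|,|Y|,|X+Y|\}\cap\{1,\dots,d-1\}\ne\emptyset .
\end{gather*}
It also requires the matrices
\begin{equation*}
R_s=\big(y(X,Y)\big)_{X,Y},\qquad R_s'=\big(y(X+Y,0)-y(X,Y)\big)_{X,Y}
\end{equation*}
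to be positive semidefinite, where we omit a positive scalar in $R_s'$. The case $m=1$ is Schrijver's program, whose variables are the values of the $S_n$-average of $y$. It is left open in \cite{TLY} whether the condition on $R_s'$ follows from the quadruple program of \cite{GMS12}.

\begin{proposition}\label{pro:collapse}
For every partition, the split program has the same value as Schrijver's program. This remains true if the same further constraints on Schrijver's variables are added to both. Moreover, the quadruple program implies that $R_s'$ is positive semidefinite.
\end{proposition}

\begin{proof}
An $S_n$-invariant feasible function is $\Gamma$-invariant. Conversely, the displayed constraints are convex and $S_n$-invariant. So the $S_n$-average of a feasible function is feasible, with the same objective value and the same Schrijver variables. This proves the first two assertions.

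The quadruple program has a variable $x_S$ for each set $S$ of at most four words. It requires the matrix $(x_{S\cup S'})_{|S|,|S'|\le2}$ to be positive semidefinite. Fix a word $U$ and evaluate this form on the vectors $e_{\{X\}}-e_{\{U,X\}}$. The resulting matrix
\begin{equation*}
\big(x_{\{X,Y\}}-x_{\{U,X,Y\}}\big)_{X,Y}
\end{equation*}
is positive semidefinite. The split variable $y(X,Y)$ attached to $x$ is a fixed positive multiple of the average of $x_{\{U,\,U+\gamma X,\,U+\gamma Y\}}$ over all words $U$ and all $\gamma\in\Gamma$. Hence $R_s'$ is a nonnegative combination of these matrices with their rows and columns permuted simultaneously. This use of pairs follows the comparison with the Lasserre hierarchy in \cite{Lau07}.
\end{proof}

In particular, the optimum computed for $A(18,4)$ in \cite{TLY} is also the optimum of the unsplit program with the same linear constraints.

\section{Conclusion}\label{sec:concl}

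We have determined $\Delta(n,w)$ up to a logarithmic factor for $300\sqrt n\ln n\le w\le n/2$, and for all $2\le w\le n/2$ when $n=12\cdot2^j$. The logarithm appears because a block must have expected weight of order $\ln(n/w)$ before its uncolored words are rare enough for Lemma~\ref{lem:absorb}, while each block saves only one color. It remains open whether $\Delta(n,w)$ has order $w$, and whether $\Delta(n,w)\sim w$ as $w\to\infty$. At $w=n/2$, the latter would mean that the factor $1.01$ in Corollary~\ref{cor:half}(a) can be replaced by any constant below $2$.

\end{document}
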